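# Two-Sided Privacy Amplification in Decentralized Federated Learning: Asymptotically Exact Pairwise Network $f$-DP

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-walk federated learning (FL), a user sees the model only when the walk reaches it, so the updates of other users are masked by the noise added in between. Existing accountants for this algorithm protect an update only with the noise that accompanies or follows it. This paper shows that, for smooth losses and small step sizes, the noise that precedes the update protects it equally well. We prove a user-level pairwise network $f$-differential privacy (PN-$f$-DP) guarantee that holds for every step size and every data-independent route, needs no convexity, and has no failure probability. For small step sizes it is optimal on every graph, up to a factor $1+o(1)$ in the noise level. In the long run, the optimal trade-off function is Gaussian with an explicit parameter. The hitting-time generating function enters this parameter squared, whereas it enters the bound of Li, Su, Wang, Long and Su (2025) linearly. With $n$ users, the required noise variance falls by a factor of order $\log n$ on the complete graph and of order $\sqrt n$ on expanders of degree $\sqrt n$.

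## 1 Introduction

Decentralized FL trains a model without a server. One of the simplest protocols passes the model along a random walk: the current holder takes $K$ noisy gradient steps on its own data and forwards the result to a neighbor. Each user then sees only a small part of the training trajectory. Pairwise network differential privacy [6, 8] measures what this partial view tells user $j$ about the data of user $i$. A sharper measurement lets the same guarantee be met with less noise.

The sharpest published accountant we know of is Theorem 4.1 of Li, Su, Wang, Long and Su [12], which refines the Rényi analysis of Cyffers, Bellet and Upadhyay [7]. For $K=1$, it charges about $\Delta^2/(\sigma^2t)$ for an update that reaches $j$ after $t$ hops, where $\Delta$ is the sensitivity and $\sigma$ the noise level. It averages this charge over the hitting time, and composes over a high-probability bound on the number of visits.

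Under this rule, an update sent directly from $i$ to $j$ receives essentially no amplification. Yet $j$ does not know the model to which the update was applied, and that model may have accumulated a great deal of noise since $j$ last saw it. The difficulty is that the update is itself a function of this earlier noise. We ask: can the earlier noise be used, and what is the exact privacy of the algorithm when it is?

**Contribution.** We answer the first question for all smooth losses, and the second for small step sizes.

1. **A two-sided PN-$f$-DP guarantee.** Suppose $L$ steps pass between two visits to $j$, and $N$ of them are taken by $i$. For small steps, this stretch has Gaussian privacy parameter $(1+o(1))\,\Delta N/(\sigma\sqrt L)$, wherever the $N$ steps occur. Theorem 4.1 gives an explicit bound for all step sizes, and a lower bound that matches it for small ones.

2. **The exact long-run privacy.** Theorems 4.2 and 4.3 identify the limit of the optimal trade-off function, with its constant, for every irreducible walk. Their step-size condition holds in any dimension whenever the noise term in the usual SGD convergence bound is $O(\Delta^2)$.

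3. **Improved privacy–utility trade-offs.** On the complete graph, on expanders of degree at least $\sqrt n$, and on the directed ring, all pairs of users attain the order of privacy of a trusted curator. We also show that the dependence on step size and dimension is necessary.

Our bound is not smaller than that of [12] on every graph, and no valid bound could be. Section 5 shows that their theorem understates the leakage when the walk tends to revisit $i$ before reaching $j$.

### 1.1 Related works

**Network privacy in FL.** Cyffers and Bellet [6] introduced network DP. For summation, where contributions do not depend on the token, they use all the noise between two visits. For SGD they use amplification by iteration, and they point out that on a fixed ring it gives no amplification against a user's successor. The pairwise notion is due to [8]. Random walks on general graphs were analyzed in [7] and [12]. The matrix-factorization accountant of [4] treats algorithms whose messages are linear in the gradients and the noise, with a focus on gossip.

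**Privacy amplification by iteration.** Following Feldman et al. [10], hidden-state analyses charge a gradient discrepancy to noise injected at or after the step that creates it [2, 5]. Our Lemma 4.2 is a differential form of the bound of Bok, Su and Altschuler [5]. Steinke et al. [13] propose the privacy of linear losses as a heuristic for the last iterate of DP-SGD, and give examples where it fails. Our results prove the analogous prediction for random-walk SGD with small steps.

**Analytic tools.** Absorbing a shift into earlier noise is the idea behind the shift Harnack inequalities of Wang [16], which Altschuler and Chewi [1] sharpened and extended to discrete time. There the shift does not depend on the noise. Handling that dependence is the new part of Lemma 4.3. We also use Gaussian integration by parts in the manner of Bismut and Skorokhod (see [11]), Lipschitz estimates for $\Phi^{-1}$ of a probability as in Bakry and Ledoux [3], and Talagrand's transport inequality [14].

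## 2 Preliminaries

### 2.1 Preliminaries on differential privacy

The trade-off function $\mathsf T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$ [9]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu),\qquad \mathcal I(p)=\varphi(\Phi^{-1}(p)).$$
A pair $(P,Q)$ is $\mu$-GDP if $\mathsf T(P,Q)\ge G_\mu$. The function $\mathcal I$ is concave, and $\mathcal I(p)=\mathcal I(1-p)$. Norms are Euclidean or operator norms.

### 2.2 Private decentralized SGD with local updates

We study Algorithm 1 of [12] in the unconstrained case, which is also the focus there. The model $\theta\in\mathbb R^d$ has a public initial value. It follows a route $\omega=(v_0,\dots,v_T)$ through the $n$ users, chosen independently of the data and the noise. In round $t<T$, user $v_t$ performs $K$ steps
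$$\theta\leftarrow\theta-\eta\big(g_{v_t}(\theta;\xi)+\sigma Z\big),\qquad Z\sim\mathcal N(0,I),$$
and sends the model to $v_{t+1}$. The noise $Z$ and the data-independent seed $\xi$, which selects a mini-batch, are drawn afresh at each step.

Fix users $i\ne j$, and datasets $D\sim_iD'$ that differ only in the data of user $i$. Write $g_i$ and $g_i'$ for the two gradient maps of that user. At each visit to $j$, the view $\mathcal A_j$ records the round number, the incoming model, everything $j$ computes, and the next recipient.

**Assumption 2.1.** Under both datasets, every $g_v(\cdot;\xi)$ is $M$-Lipschitz, and $\|g_i(\theta;\xi)-g_i'(\theta;\xi)\|\le\Delta$ for all $\theta,\xi$.

This covers $M$-smooth losses, convex or not, with or without per-sample clipping. Put
$$s=\frac\Delta\sigma,\qquad \kappa=\eta M,\qquad \rho=\frac{\kappa\sqrt d}{s}.$$
Let $c\le1+\kappa$ be a common Lipschitz constant of the maps $\theta\mapsto\theta-\eta g_v(\theta;\xi)$. One may always take $c=1+\kappa$. For unclipped gradients of $m$-strongly convex losses, with $m\ge0$ and $\eta\le2/M$, one may take $c=\max\{|1-\eta m|,|1-\eta M|\}\le 1$.

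## 3 Optimal Trade-off Functions for Decentralized Learning

User-level PN-$f$-DP [12] requires $\mathsf T(\mathcal A_j(D),\mathcal A_j(D'))\ge f_{ij}$. We seek the largest valid $f_{ij}$.

**Definition 3.1 (Optimal curve).** The function $f_{ij}^\star$ is the pointwise infimum of $\mathsf T(\mathcal A_j(D),\mathcal A_j(D'))$ over all instances satisfying Assumption 2.1.

**Definition 3.2 (Gap).** A gap is a maximal run of rounds held by users other than $j$ that is followed by a visit to $j$. Number its gradient steps $1,\dots,L$, and let $S$ be the set of *sensitive* steps, those taken by $i$. Put $N=|S|$, and for $1\le\tau\le L$ let
$$N_\tau=|S\cap(L-\tau,L]|,\qquad H_\tau=\Big(N_\tau^2+\sum_{\ell=1}^{\tau-1}\frac{N_\ell^2}{\ell}\Big)^{1/2}.$$

User $j$ knows the model at both ends of every gap.

**Definition 3.3 (Gaussian mixture curve).** For a function $\mu(\omega)\ge0$ of the route and an independent $Z\sim\mathcal N(0,1)$, let
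$$\mathcal G[\mu]=\mathsf T\big((\omega,Z),(\omega,Z+\mu(\omega))\big).$$

This curve depends only on the law of $\mu$. It is equivalent to $(\epsilon,\delta(\epsilon))$-DP for all $\epsilon\ge0$, with
$$\delta(\epsilon)=\mathbb E\big[\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)\,;\ \mu>0\big].$$

## 4 Privacy Analysis

Section 4.1 gives the guarantee for finite $T$. Section 4.2 computes its limit. Section 4.3 treats clipped gradients, for which hiding the route brings a further gain. Proofs are in Appendices B and C.

### 4.1 User-level Privacy Analysis

We first bound the leakage of one gap and then compose over gaps.

**One gap as a noisy iteration.** Fix the route, the seeds, a gap, and its starting model. After dividing the model by $\eta\sigma$, the runs on $D$ and $D'$ are the cases $\lambda=0$ and $\lambda=1$ of
$$X_k=\phi_k(X_{k-1})+\lambda h_k(X_{k-1})+Z_k,\qquad k=1,\dots,L.\tag{1}$$
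The $Z_k$ are independent standard Gaussian vectors. The map $h_k$ vanishes for $k\notin S$, is bounded by $s$, and is $2\kappa$-Lipschitz. We may assume that all maps are smooth (Appendix B.1). For $\lambda\in[0,1]$, the Jacobian $J_k$ of $\phi_k+\lambda h_k$ at $X_{k-1}$ satisfies
$$\|J_k\|\le c,\qquad \|J_k-I\|\le\kappa.$$

For a smooth test $\psi:\mathbb R^d\to(0,1)$ with bounded gradient, put
$$F=\psi(X_L),\qquad p=\mathbb EF,\qquad Y_k=\nabla_{Z_k}F,\qquad u_t=h_t(X_{t-1}).$$
The chain rule gives $Y_{k-1}=J_k^\top Y_k$ and
$$\frac{dp}{d\lambda}=\mathcal D(S),\qquad\text{where }\ \mathcal D(S')=\sum_{t\in S'}\mathbb E\langle u_t,Y_t\rangle .$$

**Lemma 4.1.** If $|\mathcal D(S)|\le\mu\,\mathcal I(p)$ for all $\psi$ and all $\lambda\in[0,1]$, then the laws of $X_L$ at $\lambda=0$ and $\lambda=1$ are $\mu$-GDP.

Since $\mathcal D$ is additive, different sensitive steps can be protected in different ways.

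**Noise after a sensitive step.** For $S'\subseteq S$, let $\mu^{\rm after}(S')$ be the minimum of $s(\sum_ka_k^2)^{1/2}$ over $a_k,b_k\ge0$ satisfying
$$a_k+b_k=c\,b_{k-1}+\mathbf 1\{k\in S'\}\quad(1\le k\le L),\qquad b_0=b_L=0 .$$
This is the program of [5]. Lemma 4.2 of [12] treats it for a single round at $i$.

**Lemma 4.2.** For every $S'\subseteq S$, we have $|\mathcal D(S')|\le\mu^{\rm after}(S')\,\mathcal I(p)$.

**Noise on both sides of a sensitive step.** The next lemma is the main new estimate. It spreads every sensitive step in a window over all the noise in that window. Put $\mu_0^{\rm both}=0$, and for $1\le\tau\le L$ let
$$\mu^{\rm both}_\tau=e^{2\kappa\tau}\left[\Big(\frac{sN_\tau}{\sqrt\tau}\Big)^{1/2}+3\big(\kappa\sqrt d\,H_\tau\big)^{1/2}\right]^2 .$$

**Lemma 4.3 (Two-sided amplification).** For $0\le\tau\le L$, we have $|\mathcal D(S\cap(L-\tau,L])|\le\mu_\tau^{\rm both}\,\mathcal I(p)$.

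**Final privacy guarantee.** For each gap $e$, define
$$\mu_e^+=\min_{0\le\tau\le L}\Big\{\mu^{\rm after}\big(S\cap[1,L-\tau]\big)+\mu^{\rm both}_\tau\Big\},\qquad \mu_e^-=\frac{sN}{\sqrt L}.$$
Let $\mu^\pm(\omega)=\big(\sum_e(\mu_e^\pm)^2\big)^{1/2}$, where the sum is over the gaps of $\omega$.

**Theorem 4.1.** Let the route have any distribution.

(a) Under Assumption 2.1,
$$\mathsf T(\mathcal A_j(D),\mathcal A_j(D'))\ \ge\ \mathcal G[\mu^+].$$
This remains true if $j$ is told the route and all seeds.

(b) Conversely, $f_{ij}^\star\le\mathcal G[\mu^-]$, and linear losses suffice for this bound.

(c) Every gap satisfies $\mu_e^+\le\chi(L)\,\mu_e^-$, where
$$\chi(L)=e^{2\kappa L}\Big(1+3\big[\rho^2L(2+\log L)\big]^{1/4}\Big)^2 .$$

**Corollary 4.1.** Let the route be an irreducible Markov chain, and let $t_{\rm hit}$ be the largest expected hitting time of $j$. For $\delta\in(0,1)$, put $L_0=K\lceil e\,t_{\rm hit}\rceil\lceil\log(T/\delta)\rceil$. Then
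$$\mathcal G[\chi(L_0)\mu^-]-\delta\ \le\ f^\star_{ij}\ \le\ \mathcal G[\mu^-].$$

Up to the additive $\delta$, this determines the optimal noise level within the factor $\chi(L_0)$. The factor tends to $1$ when $\kappa L_0\to0$ and $\rho^2L_0\log L_0\to0$.

**Remark 4.1.** The choice $\tau=0$ is amplification by iteration, applied to all visits to $i$ in the gap at once. Part (a) is therefore never weaker than that method. Unlike Theorem 4.1 of [12], it needs no symmetry, spectral gap or stationary start, and it has no exceptional event.

**Remark 4.2.** Linear losses are convex, so convexity brings no leading-order gain for small steps. Neither does strong convexity. For $m$-strongly convex losses with $\eta m<1$, part (b) holds with $(1-\eta m)^L\mu_e^-$ in place of $\mu_e^-$ (Appendix B.4).

### 4.2 Exact Long-run Privacy

Now let the route be a Markov chain with a fixed irreducible transition matrix $W$ and stationary distribution $\pi$. Start the chain at $j$. Let $R$ be the number of rounds spent away from $j$ before the first return, and let $V$ be the number of those rounds spent at $i$. With the convention $0/0=0$, define
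$$\Lambda_{ij}=\mathbb E_j\big[V^2/R\big].$$
Keep $K$ fixed and let $T\to\infty$. The parameters $\eta,M,\sigma,\Delta,d$ may depend on $T$, subject to
$$Ts^2\to r\in(0,\infty),\qquad \rho\to0.\tag{2}$$
The first condition is the scaling of a constant privacy budget.

**Theorem 4.2.** Under (2), $f_{ij}^\star\to G_\mu$ uniformly, where $\mu^2=rK\pi_j\Lambda_{ij}$.

**Remark 4.3.** In the standard convergence bound for SGD on smooth losses, the injected noise contributes a term of order $\eta M\sigma^2d$ to the mean squared gradient. If this term is at most $C\Delta^2$, then $\rho^2\le C\kappa\le C^2s^2/d$. In that case the second condition in (2) follows from the first.

As in [12], let $w_{ij}^t$ be the probability that the walk from $i$ first reaches $j$ at time $t$. Define
$$\hat w_{ij}(z)=\sum_{t\ge1}w_{ij}^tz^t,\qquad \Gamma_{ij}(z)=\sum_{t\ge0}z^t\,\mathbb P_i\big(v_t=i,\ j\notin\{v_0,\dots,v_t\}\big).$$

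**Proposition 4.1.** If $W$ is symmetric, then
$$\Lambda_{ij}=\int_0^1\Big(\frac{\hat w_{ij}(z)}z\Big)^2\big(2\Gamma_{ij}(z)-1\big)\,dz .$$

The square appears because a large leak needs both a quick trip from $j$ to $i$ and a quick trip back. The factor $2\Gamma_{ij}-1$ accounts for repeated visits to $i$.

### 4.3 Extension to Hidden Routes and Clipped Gradients

The lower bound in Theorem 4.1 uses a large gradient at user $i$, from which $j$ can read $N$. This device is unnecessary if the route is public. It is unavailable if the route is hidden and all gradients are clipped, and then the constant changes.

Let $\tilde f^\star_{ij}$ be the infimum in Definition 3.1 over instances with $\|g_v\|\le\Delta/2$ for all users under both datasets. Put
$$\tilde\Lambda_{ij}=\mathbb E_j\big[\,\mathbb E_j[V\mid R,v_1]^2/R\,\big].$$

**Theorem 4.3.** Under (2), $\tilde f_{ij}^\star\to G_\mu$ uniformly, where $\mu^2=rK\pi_j\tilde\Lambda_{ij}$.

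## 5 Examples

Throughout this section $K=1$. Proofs are in Appendix D.

**Comparison with hitting-time accounting.** For $c=1$, and for non-convex losses, the curve of [12] composes $\lceil(1+\zeta)T/n\rceil$ independent terms, where $\zeta>0$. Each term has squared parameter $s^2/(t+1)$ with probability $w_{ij}^t$. By the law of large numbers, this curve converges under (2) to $G_\mu$, where
$$\mu^2=(1+\zeta)\frac rn\Lambda_{ij}^{\rm hit},\qquad \Lambda_{ij}^{\rm hit}=\sum_{t\ge1}\frac{w_{ij}^t}{t+1}=\int_0^1\hat w_{ij}(z)\,dz .$$
The analysis of [7] uses the larger weights $(W^t)_{ij}/t$.

For a given privacy level, the required noise variance is proportional to the constant $\Lambda$. As a benchmark, a trusted curator who releases only sums of $n$ noisy gradients, one from each user, has constant $1/n$.

**Proposition 5.1.** Let $W$ be symmetric and irreducible, with second largest eigenvalue $\lambda_2$ and largest entry $\bar w$. Put $\gamma=1-\max\{\lambda_2,0\}$. Then
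$$\frac1{n-1}\le\tilde\Lambda_{ij}\le\Lambda_{ij}\le\frac{16}{\gamma n}+\frac{32\bar w^2}{\gamma^3},\qquad\text{while}\qquad\Lambda_{ij}^{\rm hit}\ge\frac{W_{ij}}2 .$$
On the complete graph, with all entries of $W$ equal to $1/n$,
$$\Lambda_{ij}=\frac2n,\qquad \tilde\Lambda_{ij}\sim\frac1n,\qquad \Lambda^{\rm hit}_{ij}\sim\frac{\log n}n .$$

For a concrete expander, arrange the users in a $\sqrt n\times\sqrt n$ array, and move by resampling one randomly chosen coordinate. This is the rook's graph, with $\gamma=1/2$ and $\bar w=n^{-1/2}$.

| Route (worst pair) | Constant in [12] | Exact constant $\Lambda_{ij}$ |
|---|---|---|
| Complete graph | $\sim(\log n)/n$ | $2/n$ |
| Rook's graph | $\ge1/(4\sqrt n)$ | $\Theta(1/n)$ |
| Directed ring | not covered (the formula gives $1/2$) | $1/(n-1)$ |

**Repeated visits.** Take two users with $W_{12}=W_{21}=q\in(0,1)$. Then $V=R$, so $\Lambda_{12}=\tilde\Lambda_{12}=1$. In contrast, $\Lambda_{12}^{\rm hit}\to0$ as $q\to0$. For fixed $q$, the failure probability in [12] vanishes as $T\to\infty$. Their Theorem 4.1 therefore cannot hold as stated.

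This conclusion does not depend on our convention for the view. With linear losses, the last model received by $j$ alone has rescaled mean shift about $sT/2$ and variance about $T$, which gives $\mu^2\to r/4$. The discrepancy arises because sensitive steps within one gap add in $\mu$, whereas composition adds them in $\mu^2$.

**Dependence on step size and dimension.** Consider the directed ring with $i$ located $\ell$ hops before $j$. A full gap has $L=n-1$ steps and one sensitive step. Let $\mu^\star$ be the least $\mu$ for which this gap is $\mu$-GDP for all instances satisfying Assumption 2.1 and all starting models.

**Proposition 5.2.** Let $0<\kappa\le1$ and $c=1+\kappa$, and put
$$\mu_\circ=\frac s{\sqrt L}+s\sqrt\kappa+\min\Big\{\kappa\sqrt d,\frac s{\sqrt\ell}\Big\}.$$
Then, for a universal constant $C$,
$$\mu_\circ/C\le\mu^\star\le\mu_e^+\le C\mu_\circ\sqrt{1+\log(L/\ell)}.$$

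On the ring, our bound for a gap is thus tight in all parameters, up to a constant and the square root of a logarithm. Taking $\ell=1$ and $L\to\infty$ shows that $\kappa L=O(1)$ and $\rho^2L=O(1)$ are both necessary for $\mu^\star=O(s/\sqrt L)$. Up to a logarithm, these are the two quantities that appear in $\chi(L)$.

## 6 Conclusions

For smooth losses and small steps, an update is protected by all the noise added between two observations, whether it comes earlier or later. This gives a PN-$f$-DP accountant that is asymptotically exact on every graph and requires no convexity. It removes the logarithmic overhead on the complete graph, and it gives polynomial gains for neighboring users on the rook's graph and the ring. Exact constants for large steps, and versions with projections, remain open.

## A Useful Properties of $f$-DP and Gaussian Measures

### A.1 Trade-off functions

We use the following facts from [9].

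- Post-processing cannot decrease a trade-off function.
- If the $k$-th mechanism in a sequence has trade-off function at least $f_k$ for every value of the earlier outputs, then the whole sequence has trade-off function at least $\bigotimes_kf_k$. Here $\otimes$ corresponds to taking product distributions, and $G_\mu\otimes G_\nu=G_{\sqrt{\mu^2+\nu^2}}$.
- A $\mu$-GDP pair has KL divergence at most $\mu^2/2$.

It is also immediate from the definition that
$$|\mathsf T(P,Q)-\mathsf T(P,Q')|\le\mathrm{TV}(Q,Q').\tag{3}$$

The next lemma is a form of joint concavity [15].

**Lemma A.1.** Let $\omega$ have the same law under both hypotheses. If the conditional trade-off function given $\omega$ is at least $G_{\mu(\omega)}-\delta$, then the unconditional one is at least $\mathcal G[\mu]-\delta$. Moreover,
$$\mathcal G[\mu]\ge\mathcal G[\mu']-\mathbb P(\mu>\mu').\tag{4}$$

*Proof.* A test with conditional type I error $\alpha(\omega)$ has conditional type II error at least $G_{\mu(\omega)}(\alpha(\omega))-\delta$. In the experiment defining $\mathcal G[\mu]$, thresholding at $\Phi^{-1}(1-\alpha(\omega))$ has conditional errors exactly $\alpha(\omega)$ and $G_{\mu(\omega)}(\alpha(\omega))$. Averaging over $\omega$ proves the first claim. That claim gives $\mathcal G[\min\{\mu,\mu'\}]\ge\mathcal G[\mu']$, and (3) then gives (4). ∎

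### A.2 Two Gaussian estimates

Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. Call a sequence of random vectors $A=(A_k)_{k\le L}$ *predictable* if each $A_k$ is bounded and $\mathcal F_{k-1}$-measurable. With $F,p,Y_k$ as in Section 4.1, integration by parts in $Z_k$ gives
$$\mathbb E\sum_k\langle A_k,Y_k\rangle=\mathbb E\Big[F\sum_k\langle A_k,Z_k\rangle\Big].\tag{5}$$

**Lemma A.2.** If $\|A_k\|\le a_k$ for constants $a_k$, then (5) is at most $\|a\|\,\mathcal I(p)$ in absolute value.

*Proof.* Assume $a\ne0$. Take further independent standard normal variables $\zeta_k$, and put
$$\Sigma=\frac1{\|a\|}\sum_k\Big(\langle A_k,Z_k\rangle+\sqrt{a_k^2-\|A_k\|^2}\,\zeta_k\Big).$$
Given the past, the $k$-th summand is $\mathcal N(0,a_k^2)$. Hence $\Sigma\sim\mathcal N(0,1)$, and (5) equals $\|a\|\,\mathbb E[F\Sigma]$. With $z=\Phi^{-1}(1-p)$,
$$\mathbb E[F\Sigma]\le\mathbb E(\Sigma-z)_++zp=\varphi(z)=\mathcal I(p).$$
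The same bound holds for $-\Sigma$. ∎

Define the tilted measure $d\mathbb Q=(F/p)\,d\mathbb P$, and put $x=\sqrt{2\log(1/p)}$. Write $\|U\|_{\mathbb Q}=(\mathbb E_{\mathbb Q}\|U\|^2)^{1/2}$, regarding a sequence of vectors as one long vector.

**Lemma A.3.**

(i) For predictable $A$, (5) is at most $p\,x\,\|A\|_{\mathbb Q}$ in absolute value.

(ii) Let $U=\sum_qU^{(q)}(Z_1,\dots,Z_q)$ take values in a Euclidean space. Suppose that, for each fixed $Z_{<q}$, the function $U^{(q)}$ is $\nu_q$-Lipschitz in $Z_q$ and has Gaussian mean zero. Then $\|U\|_{\mathbb Q}\le\|\nu\|(\sqrt d+x)$.

*Proof.* Since $F\le1$, we have $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log(1/p)=x^2/2$. Talagrand's inequality [14] states that every law $Q$ on $\mathbb R^d$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(Q\|\mathcal N(0,I))$.

Apply it successively to the $\mathbb Q$-law of $Z_k$ given $Z_{<k}$, and use the chain rule for KL divergence. This produces a pair $(Z,\tilde Z)$ in which $Z$ has law $\mathbb Q$, each $\tilde Z_k$ is standard Gaussian and independent of $(Z_{<k},\tilde Z_{<k})$, and $\mathbb E\|Z-\tilde Z\|^2\le x^2$.

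For (i), the quantity (5) equals $p\,\mathbb E\sum_k\langle A_k(Z),Z_k-\tilde Z_k\rangle$ in this coupling. Apply Cauchy–Schwarz.

For (ii), the vectors $U^{(q)}(Z_{<q},\tilde Z_q)$ are martingale differences. Each has second moment at most $d\nu_q^2$, because a variance is half the mean squared distance between two independent copies. Their sum therefore has $L^2$ norm at most $\|\nu\|\sqrt d$. It differs from $U(Z)$ by at most $\sum_q\nu_q\|Z_q-\tilde Z_q\|\le\|\nu\|\,\|Z-\tilde Z\|$. ∎

## B Proofs of Section 4.1

### B.1 Proof of Lemma 4.1

We first justify the smoothness assumption. Convolving $\phi_k$ and $h_k$ with a narrow Gaussian preserves all the stated bounds and changes the maps by a uniformly small amount. The KL divergence between the original and smoothed trajectories thus tends to zero with the width. The property of being $\mu$-GDP passes to total-variation limits.

By hypothesis, $|\frac d{d\lambda}\Phi^{-1}(p)|\le\mu$. Hence $p(1)\le\Phi(\Phi^{-1}(p(0))+\mu)$, which says that $1-p(1)\ge G_\mu(p(0))$. Every test can be approximated in $L^1$, under both laws at once, by tests $\psi$ of the allowed kind. ∎

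### B.2 Proof of Lemma 4.2

Take feasible $(a,b)$. Starting from $B_0=0$, define $A_k$ and $B_k$ by splitting the vector
$$A_k+B_k=J_kB_{k-1}+u_k\mathbf 1\{k\in S'\}$$
in the proportion $a_k:b_k$. By induction, the right side has norm at most $s(a_k+b_k)$, so $\|A_k\|\le sa_k$ and $\|B_k\|\le sb_k$. (If $a_k+b_k=0$, both vectors are zero.) The sequence $A$ is predictable, and $B_L=0$.

Since $J_k^\top Y_k=Y_{k-1}$, the sum $\sum_k\langle J_kB_{k-1}-B_k,Y_k\rangle$ telescopes to zero. Thus $\mathcal D(S')=\mathbb E\sum_k\langle A_k,Y_k\rangle$, and Lemma A.2 applies. ∎

### B.3 Proof of Lemma 4.3

It suffices to treat $\tau=L$. For a shorter window, apply that case conditionally on $\mathcal F_{L-\tau}$, and use $\mathbb E\,\mathcal I(\mathbb E[F\mid\mathcal F_{L-\tau}])\le\mathcal I(p)$. Replacing $\psi$ by $1-\psi$ if necessary, assume $p\le1/2$. Put
$$\bar\kappa=1+\kappa L,\qquad\beta=2\kappa e^{\kappa L},\qquad \mu_0=\frac{sN}{\sqrt L},\qquad \mu_1=\beta\sqrt d\,H_L .$$
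Each $u_t$ is $\beta$-Lipschitz in each single $Z_q$, because $h_t$ is $2\kappa$-Lipschitz and $\|J_k\|\le1+\kappa$.

**Step 1: spreading one step over a window.** For $0\le q<t\le L$, define
$$\vartheta_k^{q,t}=\mathbf 1\{k\ge t\}-\frac{k-q}{L-q}\quad(q\le k\le L),\qquad C_k^{q,t}=\frac I{L-q}+\vartheta_{k-1}^{q,t}(J_k-I)\quad(q<k\le L).$$
Dropping superscripts, we have $|\vartheta_k|\le1$ and $\vartheta_q=\vartheta_L=0$. Hence the sum $\sum_{k>q}(\vartheta_kY_k-\vartheta_{k-1}J_k^\top Y_k)$ telescopes to zero. Since $\vartheta_k-\vartheta_{k-1}=\mathbf 1\{k=t\}-1/(L-q)$, this reads
$$Y_t=\sum_{k>q}(C_k^{q,t})^\top Y_k.\tag{6}$$
Each $C_k^{q,t}$ is $\mathcal F_{k-1}$-measurable, and $\|C_k^{0,t}\|\le\bar\kappa/L$.

The vectors $C_k^{0,t}u_t$ need not be predictable, since $u_t$ depends on $Z_k$ for $k<t$. We deal with this in two ways. The first is accurate for moderate $p$, and the second for very small $p$.

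**Step 2: predicting the discrepancy.** Write
$$u_t=\mathbb Eu_t+\sum_{q=1}^{t-1}\delta_{q,t},\qquad\delta_{q,t}=\mathbb E[u_t\mid\mathcal F_q]-\mathbb E[u_t\mid\mathcal F_{q-1}].$$
As a function of $Z_q$, the increment $\delta_{q,t}$ is centered and $\beta$-Lipschitz.

For the means, use (6) with $q=0$. The vectors $\sum_{t\in S}C_k^{0,t}\,\mathbb Eu_t$ are predictable and have norm at most $\bar\kappa sN/L$. By Lemma A.2, the means contribute at most $\bar\kappa\mu_0\mathcal I(p)$ to $|\mathcal D(S)|$.

For $\delta_{q,t}$, use (6) with the same $q$. The total contribution of the increments is $\mathbb E\sum_k\langle A_k,Y_k\rangle$, where $A_k=U_k+(J_k-I)U_k'$ and
$$U_k=\sum_{1\le q<k}\ \sum_{t\in S,\,t>q}\frac{\delta_{q,t}}{L-q},\qquad U_k'=\sum_{1\le q<k}\ \sum_{t\in S,\,t>q}\vartheta_{k-1}^{q,t}\,\delta_{q,t}.$$
The sequence $A$ is predictable.

The part of $U=(U_k)_k$ with a given index $q$ occupies the $L-q$ blocks $k>q$, and each block is a sum of $N_{L-q}$ terms. This part is therefore centered and Lipschitz in $Z_q$, with constant
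$$\nu_q=\frac{\beta N_{L-q}}{\sqrt{L-q}}.$$
The corresponding part of $U'$ has constant at most $\beta N_{L-q}\sqrt{L-q}\le L\nu_q$. Since $\|\nu\|\le\beta H_L$, Lemma A.3(ii) gives
$$\|A\|_{\mathbb Q}\le\|U\|_{\mathbb Q}+\kappa\|U'\|_{\mathbb Q}\le\bar\kappa\beta H_L(\sqrt d+x).$$
Lemma A.3(i) now yields
$$|\mathcal D(S)|\le\bar\kappa\Big[\mu_0\,\mathcal I(p)+p\,x\,\beta H_L(\sqrt d+x)\Big].\tag{7}$$

**Step 3: anticipating integration by parts.** Use (6) with $q=0$ for the whole of $u_t$, and integrate by parts in $Z_k$. The matrix $C_k^{0,t}$ does not depend on $Z_k$, so
$$\mathbb E\langle u_t,Y_t\rangle=p\,\mathbb E_{\mathbb Q}\Big[\Big\langle u_t,\sum_k(C_k^{0,t})^\top Z_k\Big\rangle-\sum_k\operatorname{tr}\big(C_k^{0,t}\,\nabla_{Z_k}u_t\big)\Big].$$
By Lemma A.3(ii) with $\nu_k=\bar\kappa/L$,
$$\Big\|\sum_k(C_k^{0,t})^\top Z_k\Big\|_{\mathbb Q}\le\frac{\bar\kappa(\sqrt d+x)}{\sqrt L}.$$
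Each trace is at most $d\beta\bar\kappa/L$ in absolute value. Using $\|u_t\|\le s$ and summing over $t\in S$,
$$|\mathcal D(S)|\le\bar\kappa\,p\Big[\mu_0(\sqrt d+x)+N\beta d\Big].\tag{8}$$

**Step 4: combining the two bounds.** Let $z=\Phi^{-1}(1-p)\ge0$ and $y=\mathcal I(p)/p$. Then $y$ is the mean of a standard normal variable conditioned to exceed $z$, so $y\ge\max\{z,\sqrt{2/\pi}\}$. From $p=\varphi(z)/y$,
$$x^2=z^2+\log(2\pi)+2\log y\le y^2+2y .$$
Hence $x\le y+1$. Since $y\ge2/3$, we also have $x\le2y$.

Insert $x\le2y$ in (7). Insert $x\le y+1$ and $N\le H_L$ in (8). This gives
$$\frac{|\mathcal D(S)|}{\bar\kappa\,\mathcal I(p)}\le\mu_0+\min\Big\{2\mu_1+4\mu_1\frac y{\sqrt d},\ (2\mu_0+\mu_1)\frac{\sqrt d}y\Big\}.$$
The minimum of two nonnegative numbers is at most their geometric mean. The right side is therefore at most
$$\mu_0+2\mu_1+2\sqrt{\mu_1(2\mu_0+\mu_1)}\ \le\ \mu_0+2\sqrt{2\mu_0\mu_1}+4\mu_1\ \le\ \big(\sqrt{\mu_0}+2\sqrt{\mu_1}\big)^2 .$$
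Finally, $\bar\kappa\le e^{\kappa L}$ and $2\sqrt{\mu_1}\le3e^{\kappa L/2}(\kappa\sqrt d\,H_L)^{1/2}$. Thus $|\mathcal D(S)|\le\mu_L^{\rm both}\,\mathcal I(p)$. ∎

### B.4 Proof of Theorem 4.1 and Corollary 4.1

**(a)** Fix the route and the seeds. By Lemmas 4.1–4.3 and the additivity of $\mathcal D$, the final model of gap $e$ is $\mu_e^+$-GDP for every starting model. Given the incoming model, the computations at $j$ have the same law under $D$ and $D'$. Each gap starts from the public initial model or from a model computed by $j$, and steps after the last visit to $j$ do not affect the view.

The view is therefore an adaptive composition, and it is $\mu^+(\omega)$-GDP. Lemma A.1, applied to the route and seeds together, removes the conditioning.

**(b)** Let $\mathbf e$ be a unit vector and $B>0$. Take $g_v=0$ for $v\ne i$, and
$$g_i=-\sigma B\,\mathbf e,\qquad g_i'=-(\sigma B+\Delta)\,\mathbf e .$$
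For each gap $e$, user $j$ knows $L_e$ and the increment $y_e$ of $\langle\theta,\mathbf e\rangle/(\eta\sigma)$. Given the route, these increments are independent. Their laws are $\mathcal N(BN_e,L_e)$ under $D$ and $\mathcal N(BN_e+sN_e,L_e)$ under $D'$.

As $B\to\infty$, rounding $y_e/B$ recovers every $N_e$ with probability tending to one under both hypotheses. On that event, $j$ can compute $\mu=\mu^-(\omega)$ and
$$\sum_e\frac{sN_e}{L_e}(y_e-BN_e)-\frac{\mu^2}2 .$$
Given the route, this statistic has law $\mathcal N(\mp\mu^2/2,\mu^2)$ under the two hypotheses. These are the laws of the log-likelihood ratio in the experiment defining $\mathcal G[\mu^-]$. Hence $j$ can reproduce both errors of every Neyman–Pearson test of that experiment, up to $o(1)$. Since $\mathcal G[\mu^-]$ is continuous and equals $1$ at $0$, part (b) follows.

For Remark 4.2, add $m\theta$ to every gradient and put $c_0=1-\eta m$. Let $y_e$ be the final rescaled coordinate minus $c_0^L$ times the initial one. The same argument applies, with $N$ replaced by $\sum_{t\in S}c_0^{L-t}\ge c_0^LN$ and the variance $L$ replaced by $\sum_kc_0^{2(L-k)}\le L$. The first of these quantities takes finitely many values, so it can still be recovered as $B\to\infty$.

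**(c)** Take $\tau=L$. Since $H_L\le N\sqrt{2+\log L}$,
$$\kappa\sqrt d\,H_L\le\mu_e^-\,\rho\sqrt{L(2+\log L)}.$$
Substitute this in the definition of $\mu_L^{\rm both}$.

**Corollary 4.1.** By Markov's inequality, from any state the walk avoids $j$ for $\lceil e\,t_{\rm hit}\rceil$ further rounds with probability at most $1/e$. By the Markov property, the probability that a gap longer than $L_0$ steps starts in a given round is at most $\delta/T$. Since $\chi$ is increasing, part (c) gives $\mathbb P(\mu^+>\chi(L_0)\mu^-)\le\delta$. Now apply (4) together with parts (a) and (b). ∎

## C Proofs of Sections 4.2 and 4.3

The excursions of the walk from $j$ are i.i.d., with mean duration $1/\pi_j$. Let $\Psi\ge0$ be a function of an excursion that is bounded by a constant times $R$. The law of large numbers gives
$$\frac1T\sum_e\Psi(e)\to\pi_j\,\mathbb E_j\Psi\quad\text{in probability}.\tag{9}$$
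The initial gap, if there is one, has length $O(1)$ in probability and does not affect these limits. Every other gap has $L=KR$ and $N=KV$. Under (2) we have $\kappa\le\rho s\to0$, so $\chi(L_0)\to1$ for each fixed $L_0$.

### C.1 Proof of Theorem 4.2

By (9), $(\mu^-)^2\to\mu^2=rK\pi_j\Lambda_{ij}$ in probability. Choosing $\tau=0$ and $b\equiv0$ shows that $\mu_e^+\le s\sqrt{L_e}$ for every gap. Together with Theorem 4.1(c), this gives
$$(\mu^+)^2\le\chi(L_0)^2(\mu^-)^2+s^2\sum_eL_e\mathbf 1\{L_e>L_0\}.$$
The right side converges in probability to $\mu^2+rK\pi_j\,\mathbb E_j[R\,;KR>L_0]$. The last term vanishes as $L_0\to\infty$. By Theorem 4.1 and (4), for every small $\epsilon>0$,
$$G_{\mu+\epsilon}-o(1)\le f_{ij}^\star\le G_{\mu-\epsilon}+o(1).$$
Let $\epsilon\to0$. ∎

### C.2 Proof of Proposition 4.1

For $u,v\in\{i,j\}$, let $P_{uv}(z)$ be the sum of $z^{\text{length}}$ times the path probability, over paths of positive length from $u$ to $v$ whose interior avoids $\{i,j\}$. An excursion from $j$ has length $R+1$. Cutting it at its visits to $i$ gives
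$$\mathbb E_j[V^2z^{R+1}]=\sum_{k\ge1}k^2P_{ji}P_{ii}^{k-1}P_{ij}=P_{ji}P_{ij}\frac{1+P_{ii}}{(1-P_{ii})^3}.$$
In the same way, $\hat w_{ij}=P_{ij}/(1-P_{ii})$ and $\Gamma_{ij}=1/(1-P_{ii})$.

For symmetric $W$, reversing paths gives $P_{ji}=P_{ij}$. The displayed quantity then equals $\hat w_{ij}^2(2\Gamma_{ij}-1)$. Conclude with $1/R=\int_0^1z^{R-1}dz$. ∎

### C.3 Proof of Theorem 4.3

**The guarantee.** Let $\mathcal O$ consist of the visiting times of $j$ and the recipients of its messages. By the Markov property, the portions of the route in different gaps are independent given $\mathcal O$. Given $\mathcal O$, the view is thus an adaptive composition of one mechanism per gap. Each mechanism is a mixture of iterations (1) over a variable $o$, which lists the users and seeds in that gap.

Fix $L_0$. For the initial gap, and for gaps with $L>L_0$, use the parameter $\tilde\mu_e=s\sqrt L$.

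For any other gap, put $\hat N=\mathbb E[N\mid\mathcal O]=K\,\mathbb E_j[V\mid R,v_1]$. Fix a starting model and a test $\psi$. Let $p_o(\lambda)$ be the expectation of the test given $o$, and let $p(\lambda)$ be the average of $p_o(\lambda)$ given $\mathcal O$. Write $z_o=\Phi^{-1}(p_o)$ and $z=\Phi^{-1}(p)$.

Each map $\phi_k+\lambda h_k$ moves points by at most $s/2$. By composition, the iterations for any two values of $o$ form an $s\sqrt L$-GDP pair. It follows that $|z_o-z|\le s\sqrt L$. Lemma 4.3 with $\tau=L$, bounded as in Theorem 4.1(c), then gives
$$|p_o'|\le\chi(L_0)\frac{sN}{\sqrt L}\,\varphi(z_o)\le\chi(L_0)\frac{sN}{\sqrt L}\,\varphi(z)\,e^{|z|s\sqrt L}.$$
Average over $o$, and put $z_*=2\sqrt{\log T}$. Whenever $|z|\le z_*$,
$$|z'|\le\tilde\mu_e:=\chi(L_0)\,e^{z_*s\sqrt{L_0}}\,\frac{s\hat N}{\sqrt L}=(1+o(1))\frac{s\hat N}{\sqrt L}.$$
So the truncation of $z$ to $[-z_*,z_*]$ is $\tilde\mu_e$-Lipschitz in $\lambda$. For large $T$ we have $\tilde\mu_e\le1$, and therefore
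$$p(1)\le\Phi(z(0)+\tilde\mu_e)+\delta_T,\qquad \delta_T=2\Phi(1-z_*)=o(1/T).$$

The gap thus has trade-off function at least $(G_{\tilde\mu_e}-\delta_T)_+$. This is the trade-off function between $\mathcal N(0,1)$ and the law obtained from $\mathcal N(\tilde\mu_e,1)$ by moving its leftmost mass $\delta_T$ to $+\infty$. There are at most $T$ gaps. Composition, (3) and Lemma A.1 give
$$\tilde f_{ij}^\star\ge\mathcal G[\tilde\mu]-T\delta_T,\qquad \tilde\mu^2=\sum_e\tilde\mu_e^2 .$$
By (9), $\tilde\mu^2$ converges in probability to a limit that is at most $rK\pi_j(\tilde\Lambda_{ij}+\mathbb E_j[R\,;KR>L_0])$. Apply (4) and let $L_0\to\infty$.

**The converse.** Take $g_i=\frac\Delta2\mathbf e$, $g_i'=-\frac\Delta2\mathbf e$, and $g_v=0$ otherwise. Given the route, the increments $y_e$ of Appendix B.4 are independent with laws $\mathcal N(\mp sN_e/2,L_e)$. User $j$ can compute $\sum_es\hat N_ey_e/L_e$, omitting the initial gap. Given the route, this statistic is Gaussian with
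$$\text{mean }\ \mp\frac{s^2}2\sum_e\frac{\hat N_eN_e}{L_e}\qquad\text{and variance }\ s^2\sum_e\frac{\hat N_e^2}{L_e}.$$
By (9) and the tower property, these converge to $\mp\mu^2/2$ and $\mu^2$, where $\mu^2=rK\pi_j\tilde\Lambda_{ij}$. Threshold tests therefore attain $G_\mu$ in the limit.

Finally, pointwise convergence of monotone functions to a continuous limit on $[0,1]$ is uniform. ∎

## D Proofs of Section 5

### D.1 Proof of Proposition 5.1

Since $\pi$ is uniform, $\mathbb E_jV=1$ and $\mathbb E_jR=n-1$. Cauchy–Schwarz gives $\tilde\Lambda_{ij}\ge1/(n-1)$, and Jensen's inequality gives $\tilde\Lambda_{ij}\le\Lambda_{ij}$. The term $t=1$ gives $\Lambda_{ij}^{\rm hit}\ge W_{ij}/2$.

For the upper bound, let $\mathbf e_v$ be the coordinate vectors of $\mathbb R^n$. Let $f(v)$ be the expected number of visits to $i$ before hitting $j$, starting from $v$. Then $(I-W)f=\mathbf e_i-\mathbf e_j$. Away from $j$ this follows by conditioning on the first step, and at $j$ it follows because both sides sum to zero. Hence
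$$\Gamma_{ij}(z)\le f(i)-f(j)=(\mathbf e_i-\mathbf e_j)^\top(I-W)^{+}(\mathbf e_i-\mathbf e_j)\le2/\gamma .$$

Let $\Pi=\mathbf 1\mathbf 1^\top/n$. For $0\le z<1$,
$$\sum_{t\ge2}z^t(W^t-\Pi)=z^2\,W(I-zW)^{-1}(I-\Pi)W .$$
Here $\|(I-zW)^{-1}(I-\Pi)\|\le1/\gamma$ and $\|W\mathbf e_v\|^2\le\bar w$. So every entry of this matrix is at most $z^2\bar w/\gamma$. Using $w_{ij}^t\le(W^t)_{ij}$ and $\hat w_{ij}(z)\le z$, we obtain
$$\frac{\hat w_{ij}(z)}z\le\min\Big\{1,\frac1{n(1-z)}\Big\}+\frac{2\bar w}\gamma .$$
The square of the minimum integrates to at most $2/n$. Proposition 4.1 gives
$$\Lambda_{ij}\le\frac4\gamma\Big(\frac4n+\frac{8\bar w^2}{\gamma^2}\Big).$$

On the complete graph, $\mathbb P_j(R=k)=\frac1n(1-\frac1n)^k$. Given $R$, the variable $V$ is binomial with success probability $q=1/(n-1)$. Therefore
$$\Lambda_{ij}=q^2\,\mathbb E_jR+q(1-q)\,\mathbb P_j(R\ge1)=\frac2n .$$
For $R\ge1$ we have $\mathbb E_j[V\mid R,v_1]=\mathbf 1\{v_1=i\}+(R-1)q$. Hence
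$$\tilde\Lambda_{ij}=q^2\,\mathbb E_jR+q(1-q)\,\mathbb E_j[1/R\,;R\ge1]=q+q(1-q)\frac{\log n}n\sim\frac1n .$$
Finally, $\Lambda_{ij}^{\rm hit}=\frac1n\sum_{t\ge1}(1-\frac1n)^{t-1}/(t+1)\sim(\log n)/n$. ∎

### D.2 Proof of Proposition 5.2

The sensitive step is $t=L-\ell+1$. The inequality $\mu^\star\le\mu_e^+$ was proved in Appendix B.4.

**Upper bound.** Put $\tau=\min\{L,\lfloor1/\kappa\rfloor\}$, so that $s/\sqrt\tau\le s/\sqrt L+s\sqrt{2\kappa}$. Let $q=\min\{\ell,\tau\}$. In the program for $\mu^{\rm after}(S)$, choose
$$a_k=\Big(\sum_{m=0}^{q-1}c^{-m}\Big)^{-1}\le\frac eq\qquad(t\le k<t+q),$$
and $a_k=0$ otherwise. Then $b_{t+k}=c^k(1-a_t\sum_{m=0}^kc^{-m})$ for $0\le k<q$. These numbers are nonnegative and the last is zero, so the choice is feasible. Thus $\mu_e^+\le es/\sqrt q$, which settles the case $\ell>\tau$.

If $\ell\le\tau$, the window of length $\tau$ contains $t$, and $H_\tau^2\le2+\log(L/\ell)$. Hence also
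$$\mu_e^+\le\mu_\tau^{\rm both}\le e^2\Big(\frac{2s}{\sqrt\tau}+18\,\kappa\sqrt d\,\sqrt{2+\log(L/\ell)}\Big).$$
Take the smaller of the two bounds.

**Lower bound.** We give three instances in the coordinates of (1), with $X_0=0$. All the maps are gradient steps of $M$-smooth losses.

*Linear losses* give $\mu^\star\ge s/\sqrt L$.

*Quadratic losses.* Take $\phi_k(x)=(1-\kappa)x$ for $k\le t$, $\phi_k(x)=(1+\kappa)x$ for $k>t$, and $h_t=s\mathbf e$. Then $X_L/(1+\kappa)^{L-t}$ is Gaussian with mean shift $s$. Its variance per coordinate is at most
$$\sum_{k\ge0}(1-\kappa)^{2k}+\sum_{k\ge1}(1+\kappa)^{-2k}\le\frac2\kappa .$$
Hence $\mu^\star\ge s\sqrt{\kappa/2}$.

*Oscillating losses.* If $\ell>L/2$, the linear instance already accounts for the third term of $\mu_\circ$. Otherwise put $a=\min\{\kappa,s/(2\sqrt{d\ell})\}\le1$. Under the two datasets, let step $t$ act on each coordinate by
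$$x\mapsto x\pm a\sqrt\ell\,\sin(x/\sqrt\ell),$$
and let all other maps be the identity. Assumption 2.1 holds.

The coordinates of $X_L/\sqrt\ell$ are independent copies of $U\pm a\sin U+Z$. Here $U$ is a centered Gaussian variable of variance $(L-\ell)/\ell\ge1$, and $Z\sim\mathcal N(0,1)$ is independent of $U$. The expected cosines of one coordinate differ by
$$2e^{-1/2}\,\mathbb E[\sin U\,\sin(a\sin U)]\ \ge\ 2e^{-1/2}a\sin(1)\,\mathbb E\sin^2U\ \ge\ e^{-1/2}\sin(1)(1-e^{-2})\,a\ \ge\ 0.4\,a .$$
By Pinsker's inequality, each coordinate contributes at least $(0.4a)^2/2$ to the KL divergence. Therefore
$$\mu^\star\ge0.4\,a\sqrt d\ge0.2\min\{\kappa\sqrt d,\ s/\sqrt\ell\}.$$

The three instances together give $\mu^\star\ge\mu_\circ/C$. ∎

## E Limitations

Theorem 4.1(a) holds for every step size, but we prove it exact only for small steps. For larger steps, we establish near-optimality only in the setting of Proposition 5.2. Theorems 4.2 and 4.3 keep the graph fixed as $T\to\infty$. When the graph grows with $T$, Corollary 4.1 is the applicable statement. Lemma 4.3 does not cover projections, which can erase earlier noise. The comparisons in Section 5 are analytic, and we report no experiments.
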